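# Statistical Estimation of the Min-Entropy Leakage Rate of Finite-State Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

This manuscript studies non-terminating probabilistic systems that have finitely many hidden states and may receive a new secret at every step. We prove that the min-entropy leakage at time $n$ is $Rn+O(\log n)$. For rational probabilities the rate $R$ is computable, but it is undecidable whether $R=0$. The same holds for the min-entropy capacity of finite-state interactive systems.

Our main result is a confidence interval for $R$. If a system is known to have at most $d$ states and no non-zero probability below $p$, then $T$ observed steps give an interval of width $O(T^{-1/(4d-2)})$, with a constant depending on $d$, $p$ and the alphabets. This order is optimal in the worst case for passive observation, provided that there are at least three secret symbols and two observable symbols and that $p\le 1/(14d)$.

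## 1 Introduction

Min-entropy leakage [17] measures how much an observation helps an attacker who has one guess at a secret. Chothia and Kawamoto [6] derive confidence intervals for it from trial runs, and report that it needs far more runs than mutual information does. They also consider systems that do not terminate. They show that the leakage can fall when new secrets arrive, and point out that it may have no limit.

This leaves open what the long-run leakage of such a system is, and whether trial runs can reveal it. Treating the first $n$ steps as an unstructured channel does not help. The number of runs needed is then nearly linear in the number of observables [12], which is exponential in $n$. Moreover, the attacker may succeed only on an exponentially unlikely set of runs, which the analyst will never see.

We answer both questions for systems with finitely many hidden states. Section 3 shows that the leakage stays within $O(\log n)$ of a linear function $Rn$. For deterministic interactive systems, Mestel [14] proved that information flow is either logarithmic or linear, gave a polynomial-time test for the two cases, and left probabilistic systems open. We show that the dichotomy extends to them and that the test becomes undecidable.

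Section 4 gives the confidence interval for $R$. As in Daca et al. [7], the analyst knows a lower bound $p$ on the non-zero probabilities. The analyst also knows a bound $d$ on the number of states. The width is $O(T^{-1/(4d-2)})$ with no assumption of mixing, connectivity or identifiability. The same interval has width $O(T^{-1/2})$ at any fixed strongly connected system of full rank.

Section 5 proves a matching worst-case lower bound for passive observation. It also shows that the mutual information rate of a stationary system can be estimated with error $O(T^{-1/3}\sqrt{\log T})$ for every fixed $d$. The gap between the two measures reported in [6] is thus a polynomial one in this setting, and its degree grows with $d$.

Earlier work on rates treats Shannon leakage of known processes [1], Rényi entropies of known hidden Markov models [4], conditional min-entropy of Markov chains [9], and estimation of Rényi entropy rates when the states are visible [13]. The exponent $1/(4d-2)$ is known from Heinrich and Kahn's work on mixtures with $d$ components [10], and our lower bound adapts their moment matching.

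The main new fact is that no $d$-state system is harder than a mixture, although its matrices need not commute and cannot in general be recovered from its runs. We use ideas from the theory of the joint spectral radius: extremal norms [16], bounds through strongly connected components [5], and reduction from probabilistic automata [2]. Epperlein and Wirth [8] study Hölder continuity of that radius in the matrices, and its relation to uniform bounds on products. We need continuity in the distribution of runs instead.

## 2 Preliminaries

Let $\mathcal X$ and $\mathcal Y$ be finite sets of secret and observable symbols, and let $\Sigma=\mathcal X\times\mathcal Y$. Either set may contain a blank. We write $\log$ for $\log_2$.

A *system* consists of a finite set of states, an initial distribution $\iota$, and non-negative matrices $A_a$ ($a\in\Sigma$) whose sum is stochastic. In state $i$, the system produces $a$ and moves to $j$ with probability $A_a(i,j)$. For a word $w=a_1\cdots a_n$ put $A_w=A_{a_1}\cdots A_{a_n}$. A run begins with $w$ with probability
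$$P(w)=\iota A_w\mathbf 1,$$
and we also call the system $P$. The analyst sees the letters of a run but not the states.

We delete unreachable states. A *component* is a strongly connected component of the graph of possible transitions. The class $\mathcal C(d,p)$ consists of the systems with at most $d$ states in which all non-zero entries of $\iota$ and of the $A_a$ are at least $p$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $d$, $p$ and $\#\Sigma$, and may change from line to line.

Let $X^{(n)}$ and $Y^{(n)}$ be the sequences of secret and observable symbols up to time $n$.

- The a priori vulnerability is $V(X^{(n)})=\max_{x\in\mathcal X^n}\sum_{y\in\mathcal Y^n}P(x,y)$.
- The a posteriori vulnerability is $V(X^{(n)}|Y^{(n)})=\sum_{y\in\mathcal Y^n}\max_{x\in\mathcal X^n}P(x,y)$.
- The min-entropy leakage is $\mathcal L_n=\log V(X^{(n)}|Y^{(n)})-\log V(X^{(n)})$.

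To treat both vulnerabilities together, we identify an attack with the set of runs on which it succeeds. Given families $\mathcal S_n$ of subsets of $\Sigma^n$, $n\ge0$, define
$$\|f\|_n=\max_{S\in\mathcal S_n}\sum_{w\in S}|f(w)|.$$
For $f$ on $\Sigma^m$ and $g$ on $\Sigma^n$, put $(f\otimes g)(uw)=f(u)g(w)$. The families form an *attack model* if:

- the sets in $\mathcal S_n$ cover $\Sigma^n$;
- for $S\in\mathcal S_m$ and $S'\in\mathcal S_n$, the concatenation $SS'$ is in $\mathcal S_{m+n}$;
- $\|f\otimes g\|_{m+n}=\|f\|_m\|g\|_n$ for all $f$ and $g$.

Each $\|\cdot\|_n$ is then a norm, monotone in $|f|$, and lies between $\max|f|$ and $\sum|f|$.

The sets $\{x\}\times\mathcal Y^n$ form an attack model in which $\|P\|_n=V(X^{(n)})$. The graphs $\{(\gamma(y),y):y\in\mathcal Y^n\}$ of guessing functions $\gamma$ form one in which $\|P\|_n=V(X^{(n)}|Y^{(n)})$. We call these the *prior* and *posterior* models. All lemmas below hold for any attack model over any finite alphabet.

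## 3 Min-Entropy Leakage Rate in Non-Terminating Systems

### 3.1 Existence of the Rate

Let $M_n(i,j)$ be the norm of the function $w\mapsto A_w(i,j)$ on $\Sigma^n$. Let $b_n$ be the largest $M_n(i,j)$ with $i$ and $j$ in a common component.

**Lemma 3.1** *Let $P\in\mathcal C(d,p)$ have $k$ components. There is a number $\rho=\rho_P\in[1/\#\Sigma,1]$ such that for all $n\ge1$:*

*(a) $p^d b_n\le\rho^n\le d\,b_n$;*

*(b) $M_m(i,i)\ge(p^d/d)\rho^m$ for some state $i$ and some $m$ with $n\le m<n+d$;*

*(c) $M_n(i,j)\le Cn^{k-1}\rho^n$ for all $i,j$;*

*(d) $c\rho^n\le\|P\|_n\le Cn^{k-1}\rho^n$.*

**Proof:** By monotonicity, multiplicativity and the triangle inequality,
$$\max_l M_m(i,l)M_n(l,j)\le M_{m+n}(i,j)\le\sum_l M_m(i,l)M_n(l,j).\tag{1}$$
A path between two states of a component stays in that component. Hence $d\,b_n$ is submultiplicative, and $\rho=\lim b_n^{1/n}=\inf(d\,b_n)^{1/n}$ exists and is at most $1$.

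Since $M_m(i,i)^t\le b_{mt}$ for every $t$, we have $M_m(i,i)\le\rho^m$. Let $i,j$ attain $b_n$, and take a path of length $\ell<d$ from $j$ to $i$. Then
$$p^{\ell}b_n\le M_{n+\ell}(i,i)\le\rho^{n+\ell}\le\rho^n .$$
This proves (a), which also holds for $n=0$, and (b).

A path changes component $h\le k-1$ times. Classify the paths from $i$ to $j$ by the times of these steps and the states before and after them. For each $h$ there are at most $n^hd^{2h}$ classes. A class contributes a $\otimes$-product of $h$ single steps, each of norm at most $1$, and $h+1$ stretches inside components. By (a),
$$M_n(i,j)\le\sum_{h\le\min(k-1,n)}n^hd^{2h}p^{-d(h+1)}\rho^{n-h}.$$
Also $(\#\Sigma)^{-n}\le\|P\|_n\le\sum_{i,j}M_n(i,j)$. Letting $n\to\infty$ gives $\rho\ge1/\#\Sigma$. Then (c) and the upper bound in (d) follow.

For the lower bound, let $i,j$ again attain $b_n$. Some word $u$ of length $\ell<d$ has $(\iota A_u)(i)\ge p^d$, so $\|P\|_{n+\ell}\ge p^db_n\ge p^d\rho^n/d$. Finally, $P(wa)\le P(w)$ gives $\|P\|_{n+\ell}\le(\#\Sigma)^\ell\|P\|_n$. □

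We define the *min-entropy leakage rate* by
$$R(P)=\log\rho_P^{\rm post}-\log\rho_P^{\rm prior},$$
where the superscripts name the attack model.

**Theorem 1** *For every $P\in\mathcal C(d,p)$ and $n\ge1$,*
$$|\mathcal L_n-nR(P)|\le(d-1)\log n+C .$$
*In particular, $\mathcal L_n$ is either $O(\log n)$ or $\Theta(n)$. Given a system with rational probabilities, $R(P)$ can be computed to any precision.*

**Proof:** Apply Lemma 3.1(d) to the two models and subtract logarithms. The number $b_n$ is obtained by finite enumeration, and by Lemma 3.1(a) it determines $\log\rho$ to within $n^{-1}\log(d/p^d)$. □

The coefficient $d-1$ is sharp. Take uniform secret bits, and let the system copy them to its output until it has copied $d-1$ ones, after which it outputs zeros. It has $d$ states, and
$$\mathcal L_n=\log\sum_{h<d}\binom nh=(d-1)\log n+O(1).$$

The leakage itself need not converge even when it is bounded. Independent repetitions of the two-step example in [6, Proposition 3] form a finite-state system whose leakage alternates between $\log1.2$ and $0$.

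### 3.2 Interactive Systems

Next we consider a probabilistic finite-state transducer shared by two users, High and Low. At each step they supply inputs in finite sets $\mathcal X$ and $\mathcal B$. The transducer then draws its next state, an output in $\mathcal Z$ for High and an output in $\mathcal Y$ for Low. The joint distribution of these depends on the current state and the two inputs.

A strategy determines a user's next input from that user's earlier outputs. Following [14], the secret is High's strategy $\varphi$, and Low chooses a strategy $\psi$ to learn it. Maximising the leakage over all priors [3] and over $\psi$ gives the capacity
$$\mathcal M_n=\max_\psi\ \log\sum_{y\in\mathcal Y^n}\max_\varphi\Pr[y\mid\varphi,\psi].$$
By convexity, randomised strategies do not increase it.

**Theorem 2** *For every probabilistic transducer with $d$ states there is $R\ge0$ such that*
$$nR-O(1)\le\mathcal M_n\le nR+(d-1)\log n+O(1).$$
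*For rational probabilities, $R$ can be computed to any precision.*

**Proof:** Feeding the transducer independent uniform inputs gives a system $P$ over $\mathcal X\times\mathcal Z\times\mathcal B\times\mathcal Y$. Write $\varphi(z)$ and $\psi(y)$ for the input sequences that the strategies produce along output sequences $z$ and $y$. Let $\mathcal S_n$ consist of the sets
$$\{(\varphi_y(z),z,\psi(y),y):z\in\mathcal Z^n,\ y\in\mathcal Y^n\},$$
where $\psi$ is a strategy of Low and each $\varphi_y$ is a strategy of High. Then $\mathcal M_n=\log\|P\|_n+n\log(\#\mathcal X\,\#\mathcal B)$.

These sets cover all words. They are closed under concatenation, because two strategies can be played in succession.

For multiplicativity, put $\bar f(b,y)=\max_\varphi\sum_z|f(\varphi(z),z,b,y)|$, so that $\|f\|_m=\max_\psi\sum_y\bar f(\psi(y),y)$. A strategy for $m+n$ steps consists of a strategy for $m$ steps and a freely chosen continuation after each output history. Optimising High's continuations first gives $\overline{f\otimes g}=\bar f\otimes\bar g$. Doing the same for Low gives $\|f\otimes g\|_{m+n}=\|f\|_m\|g\|_n$.

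So the sets form an attack model, and the claims follow from Lemma 3.1(a) and (d). □

### 3.3 Deciding Whether the Rate Is Zero

It is undecidable whether a probabilistic automaton with rational probabilities accepts some non-empty word with probability greater than $1/2$ [15]. We reduce from this problem, as Blondel and Tsitsiklis [2] do for the joint spectral radius.

**Theorem 3** *It is undecidable whether a system with rational probabilities has $R(P)=0$, even when its secret symbols are independent and uniform. The same holds for the rate in Theorem 2.*

**Proof:** Given an automaton, add an absorbing accepting state and an absorbing rejecting state. Add a letter $\star$ that leads from every old state to each new state with probability $1/2$. Let $m_\ell$ be the largest acceptance probability of a word of length $\ell\ge1$. Then $m_\ell\ge1/2$, and it is undecidable whether equality holds for all $\ell$.

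We build a system whose secrets are uniform letters of the enlarged alphabet. It has the states of the automaton, an initial state $s$ and a dead state.

- In $s$, it outputs $1$ if the secret is $\star$ and $0$ otherwise, and enters the initial state of the automaton.
- In a state of the automaton, it makes a transition on the secret letter and tosses a fair coin. On heads it outputs $0$. On tails it outputs $1$ and returns to $s$ if the new state is accepting, and otherwise outputs $2$ and enters the dead state.
- In the dead state, it outputs $2$ forever.

Here $\rho^{\rm prior}=1/\#\mathcal X$. Put $\bar M_n=(\#\mathcal X)^nM_n$ in the posterior model. Inside a component not containing $s$ only one observable symbol can occur, so $\bar M_n\le1$ there. By (1), $R(P)>0$ exactly when $\limsup\bar M_n(s,s)^{1/n}>1$.

The output of a path from $s$ to $s$ splits uniquely into rounds, each consisting of a bit followed by $0^{\ell-1}1$. The maximum over secrets factorises over the rounds. Therefore
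$$\sum_n\bar M_n(s,s)t^n=\frac1{1-G(t)},\qquad G(t)=\sum_{\ell\ge1}2\cdot2^{-\ell}m_\ell\,t^{\ell+1}.$$
The radius of convergence is below $1$ exactly when $G(1)>1$, that is, when some $m_\ell$ exceeds $1/2$.

Regarded as a transducer with $\#\mathcal Z=\#\mathcal B=1$, this system has $\mathcal M_n=\mathcal L_n$. This gives the second claim. □

## 4 Estimating the Leakage Rate from Trial Runs

Short trial runs determine a system accurately in the distance
$$\delta(P,Q)=\sup_w2^{-|w|}\,|P(w)-Q(w)|,$$
a discounted form of the finite-trace distance of [7]. This section shows that $\delta$ controls the leakage rate. Lemma 4.2 bounds how quickly two close systems can separate, and Lemma 4.3 shows that systems with different rates must separate soon.

### 4.1 Useful Lemmas

For a matrix-valued function $F$ on $\Sigma^n$, put $[F]_n=\max_i\sum_j\|F(\cdot)(i,j)\|_n$. This norm is submultiplicative under the product $(F\otimes G)(uw)=F(u)G(w)$. We identify a family of real matrices $B=(B_a)$ with the function $w\mapsto B_w$.

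**Lemma 4.1** *Let $B$ and $B'$ be families of matrices. Suppose that $[B]_m\le Hr^m$ for $0\le m\le n$ and that $[B'-B]_1\le\eta r$. Then for $m\le n$,*
$$[w\mapsto B'_w-B_w]_m\le Hr^m\big((1+H\eta)^m-1\big),\qquad [B']_m\le Hr^m(1+H\eta)^m .$$

**Proof:** Write $B'_a=B_a+(B'_a-B_a)$ and expand the product. There are $\binom mh$ terms with $h$ differences. Each has $h+1$ possibly empty stretches of $B$, so its norm is at most $H^{h+1}\eta^hr^m$. Summing over $h\ge1$ and over $h\ge0$ gives the two bounds. □

**Lemma 4.2** *Let $P$ and $Q$ have at most $d$ states, and let $\rho=\max(\rho_P,\rho_Q)$. For all $n\ge1$,*
$$\|P-Q\|_n\le C\,n^{2d-1}\rho^n\,\delta(P,Q),$$
*where $C$ depends only on $d$ and $\#\Sigma$.*

**Proof:** We represent $P-Q$ in a basis adapted to two norms, one for short words and one for long words, and then rescale that basis.

*Two norms.* For a function $g$ on words, put $g_u(w)=g(uw)$. Let $W$ be the span of the functions $w\mapsto(A_w\mathbf 1)(i)$, taken over the states of both systems. It has dimension $D\le2d$, contains $f=P-Q$, and is closed under $g\mapsto g_u$. Fix $r>\rho$ and define
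$$|g|_0=\sup_w2^{-|w|}|g(w)|,\qquad|g|_1=\sup_{m\ge0}r^{-m}\|g\|_m .$$
Both are norms on $W$, the second being finite by Lemma 3.1(c). For a letter $a$, a set $S\in\mathcal S_m$ and any choice of signs,
$$|g_a|_0\le2|g|_0,\qquad\Big|\sum_{u\in S}\pm g_u\Big|_1\le r^m|g|_1 .\tag{2}$$
The second inequality holds because attacks are closed under concatenation.

By John's theorem, each norm $|\cdot|$ on $W$ admits a Euclidean norm between $|\cdot|$ and $\sqrt D\,|\cdot|$. Choose a basis $e_1,\dots,e_D$ that is orthonormal for the Euclidean norm belonging to $|\cdot|_1$ and orthogonal for the one belonging to $|\cdot|_0$. Order it so that its lengths in the latter are $s_1\ge\dots\ge s_D>0$. Then $|e_i|_1\le1$ and $|e_i|_0\le s_i$. The $j$-th coordinate of any $g\in W$ has modulus at most
$$\sqrt D\,\min\big(|g|_1,\ |g|_0/s_j\big).$$

Define $B_a$ by $(e_i)_a=\sum_jB_a(i,j)e_j$. Then $(e_i)_u=\sum_jB_u(i,j)e_j$ for every word $u$. Apply (2) to $e_i$, with the signs of the numbers $B_u(i,j)$. This gives
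$$[B]_m\le D^2r^m\quad(m\ge0),\qquad|B_a(i,j)|\le2D\,s_i/s_j .\tag{3}$$
The number $f(w)$ is the value of $f_w$ at the empty word, where $e_j$ has modulus at most $s_j$. Since $|f|_0=\delta(P,Q)$, we obtain
$$\|f\|_n\le D\,\delta(P,Q)\sum_{i,j}\frac{s_j}{s_i}\,\|w\mapsto B_w(i,j)\|_n .\tag{4}$$
The ratios $s_j/s_i$ can be arbitrarily large, so (3) does not yet bound this sum.

*Rescaling.* Put $\kappa=6D^4(\#\Sigma)^2n$. Divide $1,\dots,D$ into consecutive blocks by cutting after each $i$ with $s_i/s_{i+1}>\kappa$. Define $s'_1=s_1$ and
$$s'_i/s'_{i+1}=\min(s_i/s_{i+1},\kappa),\qquad t_i=s_i/s'_i .$$
The sequence $t_i$ is non-increasing and constant on each block. For a matrix $F$ put $\tilde F(i,j)=F(i,j)\,t_j/t_i$. This is a conjugation, so it respects products.

Write $B_a=U_a+E_a$, where $E_a$ consists of the entries $(i,j)$ with $i$ in a later block than $j$. Thus $U_a$ is block upper triangular. For an entry of $E_a$ we have $s'_j/s'_i\ge\kappa$, so (3) gives
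$$|E_a(i,j)|\le|\tilde E_a(i,j)|\le2D\,s'_i/s'_j\le2D/\kappa .$$
As $r\ge1/\#\Sigma$, both $[E]_1$ and $[\tilde E]_1$ are at most $r/(3D^2n)$.

Lemma 4.1, applied to $B$ and $U$, gives $[U]_m\le3D^2r^m$ for $m\le n$. Every product $U_w$ is block upper triangular, and $t_j\le t_i$ at its non-zero entries. Hence $[\tilde U]_m\le[U]_m\le3D^2r^m$. A second application of Lemma 4.1, to $\tilde U$ and $\tilde B=\tilde U+\tilde E$, gives
$$[\tilde B]_n\le9D^2r^n .$$

Finally, $(s_j/s_i)B_w(i,j)=(s'_j/s'_i)\tilde B_w(i,j)$ and $s'_j/s'_i\le\kappa^{D-1}$. So (4) yields
$$\|f\|_n\le9D^4\kappa^{D-1}r^n\,\delta(P,Q).$$
Letting $r$ decrease to $\rho$ completes the proof. □

If $\ln(\rho_P/\rho_Q)=\varepsilon$ is small, Lemma 3.1(d) separates the two systems at a time of order $\varepsilon^{-1}\log(1/\varepsilon)$. The next lemma removes the logarithm.

**Lemma 4.3** *Let $P,Q\in\mathcal C(d,p)$ and $\varepsilon=\ln(\rho_P/\rho_Q)>0$. There is an $n$ with $1\le n\le C/\varepsilon$ and $\|P-Q\|_n\ge c\rho_P^n$.*

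**Proof:** Let $(\iota,A)$ and $(\iota',A')$ describe $P$ and $Q$. Put
$$\rho=\rho_P,\qquad\ell=d!,\qquad\Lambda=8d^{\ell+1},\qquad\theta_t=(p^d/d)^\ell\Lambda^{-t}.$$
Apply Lemma 3.1(b) at length $\lceil\varepsilon^{-1}\ln(1/\theta_d)\rceil$ to obtain $i$ and $m$. Since $\varepsilon\le\ln\#\Sigma$, we have $m\le C/\varepsilon$. Let $S\in\mathcal S_m$ attain $M_m(i,i)$, and define
$$F=\rho^{-m}\sum_{w\in S}A_w,\qquad F'=\rho^{-m}\sum_{w\in S}A'_w .$$
Then $F^\ell(i,i)\ge\theta_0$. Since $S^k\in\mathcal S_{km}$ for every $k$, Lemma 3.1(c) shows that $F'$ has spectral radius at most $e^{-\varepsilon m}\le\theta_d$.

One of the $d$ intervals $[\theta_{t+1},\theta_t)$, $0\le t<d$, contains no diagonal entry of $F^\ell$. Let $\theta=\theta_t$ for this $t$. Call a state $j$ *heavy* if $F^\ell(j,j)\ge\theta$ and *light* otherwise. Thus $i$ is heavy, and $F^\ell(j,j)<\theta/\Lambda$ for every light $j$.

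Let $F_0$ be the restriction of $F$ to the light states. The length of a simple cycle divides $\ell$, so every simple cycle of $F_0$ has geometric mean weight below $(\theta/\Lambda)^{1/\ell}$. A walk decomposes into simple cycles and a path of length below $d$, and each step has at most $d$ choices. Hence $F_0^\ell$ has spectral radius at most $d^\ell\theta/\Lambda=\theta/(8d)$. The same bound holds for $(F')^\ell$.

Choose a word $u$ with $|u|<d$ and $(\iota A_u)(i)\ge p^d$, and put
$$h_k=\iota A_uF^{\ell k}\mathbf 1-\iota'A'_u(F')^{\ell k}\mathbf 1=\rho^{-m\ell k}\sum_{w\in S^{\ell k}}(P-Q)(uw).$$
Expand $\iota A_uF^{\ell k}\mathbf 1$ as a sum over walks of $F$, and let $g_k$ be the contribution of the walks that visit a heavy state. Then
$$g_0\ge p^d,\qquad g_{k+1}\ge\theta g_k .$$
The second inequality follows by inserting a closed walk of length $\ell$ at the first heavy state, which is an injective operation.

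The sequence $h_k-g_k$ is a linear combination of entries of $F_0^{\ell k}$ and $(F')^{\ell k}$. By the Cayley–Hamilton theorem, it is annihilated by a monic polynomial $\sum_{s=0}^{2d}\chi_sz^{2d-s}$ whose roots have modulus at most $\theta/(8d)$. We have $|\chi_s|\le\binom{2d}s\big(\theta/(8d)\big)^s$ and $g_{2d-s}\le\theta^{-s}g_{2d}$. Therefore
$$\sum_s\chi_sh_{2d-s}=\sum_s\chi_sg_{2d-s}\ge g_{2d}\Big(2-\big(1+\tfrac1{8d}\big)^{2d}\Big)\ge\tfrac12\,\theta_d^{\,2d}p^d .$$
Since $\sum_s|\chi_s|\le2$, some $k\le2d$ has $|h_k|\ge c$.

Take $n=|u|+m\ell k\le C/\varepsilon$. The set $uS^{\ell k}$ is contained in a member of $\mathcal S_n$, so $\|P-Q\|_n\ge c\rho^{m\ell k}\ge c\rho^n$. Here $n\ge1$, because $P$ and $Q$ agree on the empty word. □

**Proposition 1** *In every attack model, all $P,Q\in\mathcal C(d,p)$ satisfy*
$$|\log\rho_P-\log\rho_Q|\le C\,\delta(P,Q)^{1/(2d-1)} .$$
*Consequently $|R(P)-R(Q)|\le C\,\delta(P,Q)^{1/(2d-1)}$.*

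**Proof:** We may assume that $\varepsilon=\ln(\rho_P/\rho_Q)>0$. Lemma 4.2, at the time $n$ given by Lemma 4.3, yields $c\le C\varepsilon^{-(2d-1)}\delta(P,Q)$. □

### 4.2 Confidence Interval for the Leakage Rate (general case)

Suppose that the analyst can observe $T$ steps in total and wants confidence $1-\alpha$. For each $\ell\ge1$, take $N_\ell=\lfloor T/(\ell2^\ell)\rfloor$ independent trial runs of length $\ell$. This uses at most $T$ steps. For a word $w$ of length $\ell$, let $\hat P(w)$ be its relative frequency among those runs, or $0$ if $N_\ell=0$. Let $\hat P$ be $1$ on the empty word.

As in [6, Section 3], we take the extreme values over all systems compatible with the data:
$$\mathcal Q=\Big\{Q\in\mathcal C(d,p):\delta(Q,\hat P)\le\frac2{\sqrt{\alpha T}}\Big\},\qquad R^{lw}=\inf_{Q\in\mathcal Q}R(Q),\qquad R^{up}=\sup_{Q\in\mathcal Q}R(Q).$$
If $\mathcal Q$ is empty, we set both bounds to $0$.

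**Theorem 4** *For every $P\in\mathcal C(d,p)$,*
$$\Pr\big[R^{lw}\le R(P)\le R^{up}\big]\ge1-\alpha .$$
*For every outcome of the trial runs,*
$$R^{up}-R^{lw}\le C(\alpha T)^{-1/(4d-2)} .$$

**Proof:** If $N_\ell\ge1$, then
$$\mathbb E\sum_{w\in\Sigma^\ell}(\hat P(w)-P(w))^2\le1/N_\ell\le2\ell2^\ell/T.$$
If $N_\ell=0$, the sum is at most $1$, which is also below $2\ell2^\ell/T$. Hence
$$\mathbb E\,\delta(P,\hat P)^2\le\sum_{\ell\ge1}4^{-\ell}\cdot2\ell2^\ell/T=4/T .$$
By Markov's inequality, $P\in\mathcal Q$ with probability at least $1-\alpha$. Any two members of $\mathcal Q$ are at distance at most $4/\sqrt{\alpha T}$, so Proposition 1 bounds the width. □

Together with Theorem 1, this gives simultaneous confidence intervals for all $\mathcal L_n$, although no trial run is longer than $\log T$. Since Proposition 1 holds in every attack model, the construction also applies to the capacity rate of Theorem 2. Testing with uniformly random inputs therefore suffices to estimate what adaptive users can transmit.

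We make no claim that the end points can be computed efficiently, and our constants grow rapidly with $d$.

### 4.3 Confidence Interval for the Leakage Rate (when the system is strongly connected and has full rank)

We say that $P\in\mathcal C(d,p)$ has *full rank* if there are words $v_1,\dots,v_d$ and $w_1,\dots,w_d$ for which the matrix $H_P=(P(v_iw_j))_{i,j}$ is invertible. The linear representation used below is standard in spectral learning [11]. The analyst does not need to know whether the hypotheses of the next theorem hold.

**Theorem 5** *Let $P\in\mathcal C(d,p)$ be strongly connected and of full rank. With probability at least $1-\alpha$, the interval of Section 4.2 contains $R(P)$ and has width at most $C_P/\sqrt{\alpha T}$, where $C_P$ may also depend on $P$.*

**Proof:** In this proof the constants may depend on $P$. It suffices to show, in each attack model, that $|\ln(\rho_P/\rho_Q)|\le C\delta$ for all $Q\in\mathcal C(d,p)$, where $\delta=\delta(P,Q)$. The left side is bounded, so we may assume that $\delta$ is small. Then $H_Q$ is invertible, with a bounded inverse.

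Let $(\iota',A')$ describe $Q$. We have $H_Q=FG$, where $F$ has rows $\iota'A'_{v_i}$ and $G$ has columns $A'_{w_j}\mathbf 1$. So $F$ and $G$ are invertible $d\times d$ matrices, and
$$(Q(w_j))_j\,H_Q^{-1}=\iota'F^{-1},\qquad(Q(v_iaw_j))_{i,j}\,H_Q^{-1}=FA'_aF^{-1},\qquad(Q(v_i))_i=F\mathbf 1 .$$
The left sides thus form a linear representation of $Q$. They differ by $O(\delta)$ from the corresponding representation of $P$.

The matrices $B$ in the representation of $P$ are conjugate to $A$. Since $P$ has one component, Lemma 3.1(c) gives $[B]_m\le C\rho_P^m$ for all $m$. By Lemma 4.1,
$$\|P-Q\|_n\le C\rho_P^n\,(e^{C\delta n}-1)\qquad(n\ge1).$$

Let $\varepsilon=|\ln(\rho_P/\rho_Q)|>0$. Lemma 4.3, with the two systems exchanged if necessary, gives $n\le C/\varepsilon$ with $\|P-Q\|_n\ge c\rho_P^n$. Hence $\delta n\ge c$, and so $\varepsilon\le C\delta$. □

## 5 Evaluation of the Approach

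### 5.1 Optimality of the Confidence Interval

A *passive method* observes at most $T$ steps in total. It may restart the system at any time, depending on what it has seen, but it does not choose the secrets. A system is *stationary* if $\iota\sum_aA_a=\iota$.

**Theorem 6** *Let $\#\mathcal X\ge3$, $\#\mathcal Y\ge2$ and $p\le1/(14d)$. Suppose that a passive method gives a 95% confidence interval for $R(P)$ for every stationary, strongly connected $P\in\mathcal C(d,p)$. Then for some such system, the interval has width at least $c\,T^{-1/(4d-2)}$ with probability at least $0.4$.*

**Proof:** Put $k=2d-1$ and $\xi=\cos(2\pi J/k)$, with $J$ uniform on $\{0,\dots,k-1\}$. The variable $\xi$ takes $d$ values, each with probability at least $1/k$. The average of a trigonometric polynomial of degree below $k$ over these $k$ angles equals its average over the circle. So $\xi$ and $-\xi$ have the same moments of every order below $k$. Their largest values differ, being $1$ and $\cos(\pi/k)$.

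Let $\eta=\frac1{40}(26T)^{-1/(2k)}$. The state of the system $P_\pm$ is a number $\sigma$, initially distributed as $\frac34\pm\eta\xi$. Its secrets are independent and uniform on $\{0,1,\mathsf{reset}\}$.

- On a secret bit, the system outputs that bit with probability $\sigma$ and its complement otherwise. The state is unchanged.
- On $\mathsf{reset}$, it outputs a fair bit and redraws $\sigma$ from the initial distribution.

Both systems are stationary, strongly connected and in $\mathcal C(d,p)$.

Let $\sigma^*$ be the largest value of $\sigma$. For every $y\in\{0,1\}^n$,
$$(\sigma^*)^n/k\le\max_x\Pr[y\mid x]\le(\sigma^*)^n,$$
where the lower bound comes from $x=y$. Hence the rate is $\log(2\sigma^*)$, and
$$R(P_+)-R(P_-)=\log\frac{3/4+\eta}{3/4+\eta\cos(\pi/k)}\ge c\eta .$$

A run is a sequence of independent blocks, each ending with a reset. A block has $\ell$ secret bits with probability $\frac13(\frac23)^\ell$. The two systems differ only in the distribution of the pattern of agreements between these bits and the outputs. A given pattern with $h$ agreements has probability $\mathbb E\,g(\pm\eta\xi)$, where
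$$g(z)=(\tfrac34+z)^h(\tfrac14-z)^{\ell-h}.$$
The coefficient of $z^s$ in $g$ has modulus at most $g(0)\binom\ell s4^s$. Since the moments below order $k$ agree and $40\eta\le1$,
$$|\mathbb Eg(\eta\xi)-\mathbb Eg(-\eta\xi)|\le2g(0)(40\eta)^k\,1.1^\ell,\qquad\mathbb Eg(-\eta\xi)\ge g(0)\,0.9^\ell .$$
The numbers $g(0)$ sum to $1$ over the patterns of length $\ell$. So the $\chi^2$ divergence between the two block distributions is at most
$$4(40\eta)^{2k}\sum_{\ell\ge0}\frac13\Big(\frac23\cdot\frac{1.21}{0.9}\Big)^\ell\le13(40\eta)^{2k}=\frac1{2T}.$$

The observations of a passive method can be simulated from $T$ independent blocks, since a restart just discards the rest of the current block. Their Kullback–Leibler divergence is therefore at most $1/2$ nat. By Pinsker's inequality, their total variation distance is at most $1/2$. Under $P_+$, the interval then contains both $R(P_+)$ and $R(P_-)$ with probability at least $1-0.05-0.55=0.4$. □

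Under the hypotheses of Theorem 6, Theorems 4 and 6 show that an interval of width $\varepsilon$ costs $\Theta(\varepsilon^{-(4d-2)})$ observed steps in the worst case. Slow mixing is not the cause, since the systems in the proof redraw their state every three steps on average.

The bound $p$ cannot be dropped. Consider a two-state system with uniform secret bits that, with probability $\eta$, copies all of them to its output, and otherwise outputs only zeros. Its rate is $1$ for every $\eta>0$ and $0$ for $\eta=0$. No bounded number of observations distinguishes these cases uniformly in $\eta$.

### 5.2 Comparison with Mutual Information

The following bound uses only standard arguments. We include it for comparison.

**Proposition 2** *For stationary systems with at most $d$ states and $T\ge2$, there is a passive method that gives a 95% confidence interval for $\lim_nI(X^{(n)};Y^{(n)})/n$ of width at most $CT^{-1/3}\sqrt{\log T}$. Here $C$ depends only on $d$ and $\#\Sigma$.*

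**Proof:** Let $Z$ be the secret, the observable or the joint process. Split a run into blocks of length $m$. Subadditivity, and conditioning each block on its initial state, give
$$k\big(H(Z^{(m)})-\log d\big)\le H(Z^{(km)})\le kH(Z^{(m)}).$$
So the mutual information rate is within $C/m$ of $I(X^{(m)};Y^{(m)})/m$.

Suppose that the length-$m$ distributions of two such systems are at total variation distance $\zeta$. By Fano's inequality, the corresponding entropies differ by at most $\zeta m\log\#\Sigma+1$. The two rates therefore differ by at most $C(\zeta+1/m)$.

Take $m=\lceil T^{1/3}\rceil$ and $N=\lfloor T/m\rfloor$ runs of length $m$. Divide the parameter space into cells of side $1/(mN)$, and choose one stationary system from each cell that contains one. This gives at most $T^C$ candidates, one of which is within $C/N$ of the true length-$m$ distribution.

Given $K$ candidates, one of them within $\zeta_0$ of the truth, Yatracos' minimum distance estimator [18] selects one within $3\zeta_0+O(\sqrt{\log(2K)/N})$ with probability at least $0.95$. The rate of the selected system is then within $CT^{-1/3}\sqrt{\log T}$ of the true rate. □

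Thus, on the class of systems in Theorem 6, accuracy $\varepsilon$ costs $O(\varepsilon^{-3}\log^{3/2}(1/\varepsilon))$ steps for the mutual information rate, and $\Theta(\varepsilon^{-(4d-2)})$ steps for the min-entropy leakage rate.
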